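\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\fotwo}{\ensuremath{\mathbf{FO}^2}}
\newcommand{\ctwo}{\ensuremath{\mathbf{C}^2}}
\newcommand{\ctwomod}{\ensuremath{\mathbf{C}^2_{\mathrm{mod}}}}
\newcommand{\PP}{\ensuremath{\#\mathsf{P}_1}}
\newcommand{\FP}{\ensuremath{\mathsf{FP}}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Til}{\mathsf{Til}}
\newcommand{\Mat}{\mathsf{Mat}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Counting $r$-mod-$k$-Regular Graphs Is \PP-Complete\\ When $r$ and $k$ Are Part of the Input}
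\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted algorithms count the models of a fixed first-order sentence in time polynomial in the domain size $n$. Sun et al.\ recently extended them to \ctwomod, two-variable logic with counting and modulo counting quantifiers. The degree of their polynomial grows with the modulus, and they asked whether the dependence on such parameters can be reduced. We show that it cannot be made polynomial unless $\PP\subseteq\FP$, even for the simplest of their modulo counting benchmarks. Specifically, counting the labeled graphs on $n$ vertices whose degrees are all congruent to $r$ modulo $k$ is \PP-complete under polynomial-time Turing reductions, when $n$, $r$ and $k$ are given in unary. The problem involves no weights, cardinality constraints or axioms, and it stays complete for $k\le n^{\delta}$, for every fixed $\delta>0$. Thus an algorithm polynomial in $n$ and $k$ for this one graph family would count the models of every fixed first-order sentence in polynomial time. A running time of $(n+k)^{\mathrm{polylog}\,k}$ would imply $\mathsf{EXP}=\mathsf{NEXP}$.
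\end{abstract}

\section{Introduction}

In \emph{weighted first-order model counting} (WFOMC), one sums the weights of the models that a sentence has over a domain of size $n$. The task supports inference in statistical relational models, and its unweighted form is a common language for enumerating labeled structures. A fragment of logic is \emph{domain-liftable} if each of its sentences can be handled in time polynomial in $n$. This holds for the two-variable fragment \fotwo{}~\cite{VdB11,VMD14} and for its extension \ctwo{} with counting quantifiers~\cite{Kuz21}.

Sun, Klipfel, Ku\v{z}elka, Wang and Chang~\cite{Sun26} proved that domain-liftability survives the addition of \emph{modulo counting quantifiers} $\exists^{=r,k}$, which require the number of witnesses to be $r$ modulo $k$. Their first benchmark for the resulting logic \ctwomod{} is
\begin{equation}\label{eq:sentence}
\Gamma_{r,k}=\bigl(\forall x:\neg E(x,x)\bigr)\land\bigl(\forall x\forall y:E(x,y)\to E(y,x)\bigr)\land\bigl(\forall x\exists^{=r,k}y:E(x,y)\bigr).
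\end{equation}
Its models are the \emph{$r$-mod-$k$-regular graphs}, and we write $\Reg(n,r,k)$ for their number on $n$ vertices. The algorithm \textsc{IncrementalWFOMC3} of~\cite{Sun26} computes this number with $O(n^{2k})$ arithmetic operations.

Counting parameters in the exponent are a main limitation of lifted algorithms. Both~\cite{TK24} and~\cite{Sun26} work to lower the exponent, and the latter closes by asking whether the dependence on the parameters can be improved again. The best possible outcome would be a running time polynomial in $n$ and the parameters together. Known lower bounds leave this possibility open. They concern sentences designed to describe a universal machine, using a third variable~\cite{Beame15} or two linear orders~\cite{Kuang25}. By contrast, $\Gamma_{r,k}$ has one predicate and imposes the same condition on every vertex.

We show that $\Gamma_{r,k}$ is nevertheless as hard as those sentences once $r$ and $k$ may vary. The relevant class is \PP, the class of counting problems with unary input~\cite{Val79a}. It contains the model count of every fixed first-order sentence, and $\PP\subseteq\FP$ would imply $\mathsf{E}=\mathsf{NE}$~\cite{Book74}.

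The difficulty is that an instance consists of three numbers, so there is no input graph in which to place gadgets. We place them in base-$p$ digits. Modulo a prime $p$, only the graphs invariant under a $p$-group matter. The digits of $n$ then give the sizes of several classes of vertices, and the digits of $r$ and $k$ constrain the edges between the classes. Chinese remaindering recovers an exact count for this richer problem, to which the method can be applied again with new primes. After a fixed number of rounds we can count tilings.

Our contributions are the following.
\begin{itemize}
\item We prove that $\Reg(n,r,k)$, with all three arguments in unary, is \PP-complete under polynomial-time Turing reductions (Theorem~\ref{thm:main}).
\item We prove that it remains complete on the inputs with $k\le n^\delta$, for each fixed $\delta>0$ (Theorem~\ref{thm:small}).
\item We deduce that no algorithm for \ctwomod{} is polynomial in both the domain size and the modulus unless $\PP\subseteq\FP$. Nor can an algorithm count the models of $\Gamma_{r,k}$ in time $(n+k)^{\mathrm{polylog}\,k}$, unless $\mathsf{EXP}=\mathsf{NEXP}$ (Corollaries~\ref{cor:equiv} and~\ref{cor:degree}).
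\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:background} collects definitions and tools. Section~\ref{sec:hardness} gives the reduction. Section~\ref{sec:extension} treats small moduli and the consequences for lifted algorithms, and Section~\ref{sec:conclusion} lists open problems. One estimate is proved in Appendix~\ref{app:nonzero}.

\section{Related Work}\label{sec:related}

\paragraph{Counting parameters in lifted inference.}
Ku\v{z}elka~\cite{Kuz21} handles counting quantifiers through cardinality constraints and interpolation. T\'oth and Ku\v{z}elka~\cite{TK24} bound the resulting exponent and improve the encoding. Sun et al.~\cite{Sun26} track witness counts directly. On their normal form, this gives an exponent linear in each threshold and each modulus. All of these are upper bounds.

\paragraph{Hardness with unary input.}
Valiant~\cite{Val79a} introduced \PP{} and gave a complete problem, and Bertoni and Goldwurm~\cite{BG93} found complete problems about formal languages. Beame et al.~\cite{Beame15} constructed a three-variable sentence with a \PP-complete model count. Kuang et al.~\cite{Kuang25} proved hardness for \fotwo{} with two linear orders. These last two results are the closest to ours, and our reduction starts from the tiling problem of~\cite{Kuang25}. In both, the machine or the tiling system is written into the sentence. Here it appears only in the reduction.

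\paragraph{Graphs with degree constraints.}
Wilf~\cite{Wilf82} proposed judging an enumeration formula by the cost of evaluating it; see Pak~\cite{Pak18} for a survey. For each fixed degree, the numbers of labeled regular graphs satisfy a linear recurrence with polynomial coefficients~\cite{Gessel90}. For each fixed modulus, discrete Fourier analysis gives the asymptotics of $\Reg(n,r,k)$~\cite{FHK21}. A recent preprint~\cite{Margins26} proves $\#\mathsf{P}$-completeness results for matrices and edge-valued graphs with prescribed margins or degrees. There the input lists a number for each row, column or vertex, and the list can encode an instance. Our inputs carry only $O(\log(n+k))$ bits.

\paragraph{Congruences from group actions.}
Counting fixed points of a $p$-group is a classical source of congruences~\cite{RS80}. Related arguments underlie the Blatter--Specker theorem on model counts modulo an integer~\cite{BS84} and are used in modular counting complexity~\cite{FJ15}. Interpolation and Chinese remaindering have served in counting reductions since Valiant~\cite{Val79a,Val79b}. In Section~\ref{sec:particles} we evaluate a Dyson-type product on a finite grid, so that its zeros leave only a few terms. This idea appears in the proof of Dyson's constant term identity by Karasev and Petrov~\cite{KP12}.

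\section{Background}\label{sec:background}

We write $[n]=\{1,\dots,n\}$, $\ZZ_q$ for the integers modulo $q$, $\FF_p$ for the field with $p$ elements, and $\ind{\cdot}$ for the indicator function. The rising factorial is $(x)_j=x(x+1)\cdots(x+j-1)$, with $(x)_0=1$. The letter $p$ always denotes an odd prime. If $p\equiv1\pmod q$, then $\mu_q\subseteq\FF_p$ is the group of $q$-th roots of unity. It satisfies
\begin{equation}\label{eq:roots}
\sum_{x\in\mu_q}x^d=q\cdot\ind{q\mid d},\qquad \prod_{x\in\mu_q\setminus\{1\}}(1-x)=q .
\end{equation}

\subsection{Modulo Counting and Regular Graphs}

Graphs are simple and labeled throughout.

\begin{definition}
For $n\ge1$ and $0\le r<k$, let $\Reg(n,r,k)$ be the number of graphs on $[n]$ in which every degree is congruent to $r$ modulo $k$. This is the number of models of~\eqref{eq:sentence} over $[n]$.
\end{definition}

\begin{example}
We have $\Reg(n,0,2)=2^{\binom{n-1}{2}}$, since every graph on $[n-1]$ has exactly one extension to $[n]$ with even degrees. For $k\ge n$, the value $\Reg(n,r,k)$ is the number of $r$-regular graphs.
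\end{example}

\subsection{The Class \texorpdfstring{\PP}{\#P1} and Tilings}

A function belongs to \PP{} if it counts the accepting paths of a polynomial-time nondeterministic machine on unary inputs. All numerical inputs in this paper are unary, and tuples are encoded by Cantor pairing. We write $F\preceq G$ if $F$ is computable in polynomial time with an oracle for $G$. Hardness and completeness refer to $\preceq$.

A \emph{tiling system} is a finite set $\mathcal T$ of tiles with relations $R_H,R_V\subseteq\mathcal T^2$. A tiling of a grid assigns tiles to cells so that horizontally consecutive pairs lie in $R_H$ and vertically consecutive pairs lie in $R_V$.

\begin{lemma}[{\cite[Lemma 3.2]{Kuang25}}]\label{lem:tiling}
There are a tiling system and tiles $\theta_1,\dots,\theta_4$ for which the following function is \PP-hard. For positive integers $a,b$, the value $\Til(a,b)$ is the number of tilings of the square grid of side $a+b+2$ whose first row is $\theta_1\theta_2\theta_3^{\,a}\theta_4^{\,b}$.
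\end{lemma}

\subsection{Counting Modulo Primes}

\begin{lemma}\label{lem:fixed}
Let a $p$-group act on a finite set $X$, and let $f$ be an invariant function from $X$ to a field of characteristic $p$. The sum of $f$ over $X$ equals its sum over the fixed points.
\end{lemma}
\begin{proof}
Every other orbit has size divisible by $p$.
\end{proof}

\begin{lemma}\label{lem:primes}
Given $q,B,m$, one can list in polynomial time $m$ primes $p>B$ with $p\equiv1\pmod q$, all bounded by a polynomial in $q,B,m$.
\end{lemma}
\begin{proof}
By Linnik's theorem~\cite{Linnik44}, the least prime congruent to $1$ modulo $s$ is bounded by a fixed polynomial in $s$. Apply this with $s=q\ell$, where $\ell$ ranges over the first $m'$ primes above $B$. A prime $p$ is obtained at most $\log_2p$ times, because $\ell$ divides $p-1$. Hence a polynomially large $m'$ gives $m$ distinct primes. They can be found by trial division.
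\end{proof}

We use three routine procedures. First, by Lemma~\ref{lem:primes} and \emph{Chinese remaindering}, an integer of polynomial bit length can be recovered from its residues modulo primes $p\equiv1\pmod q$ above any polynomial bound. We may skip polynomially many primes along the way. Second, a polynomial in a fixed number of variables, of degree at most $\Delta$ in each, can be \emph{interpolated} from its values on a product of sets of size $\Delta+1$. Third, consider a sum over all ways to label the elements of a set with labels from a fixed finite set. If the summand depends only on how often each label occurs, then the sum reduces to polynomially many terms with multinomial coefficients.

\subsection{Blocks and Quotient Graphs}

Partition a vertex set into \emph{blocks}, where a block of \emph{level} $i$ is a copy of $\ZZ_{p^i}$. The product of these groups is a $p$-group, and it acts by translating each block independently. We call a graph \emph{invariant} if it is fixed by this action.

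In an invariant graph, two distinct blocks are joined completely or not at all, and each block induces a circulant graph. So an invariant graph is specified by a \emph{quotient graph} on the blocks and an independent choice of a circulant on each block.

For $x\ge0$, let $\varphi(x)$ be the coefficient of $X^x$ in $(1+X^2)^{-1/2}$. Thus $\varphi$ vanishes on positive odd numbers, and
\begin{equation}\label{eq:phi}
\varphi(2j)=(-1)^j\frac{(1/2)_j}{j!}=\frac{(-1)^j}{4^j}\binom{2j}{j},\qquad \frac1{2j+1}\le|\varphi(2j)|\le1 .
\end{equation}
For $x<0$, put $\varphi(x)=\varphi(-1-x)$.

\begin{lemma}\label{lem:circulant}
Let $0\le s<p^i$ have base-$p$ digits $s_0,\dots,s_{i-1}$. The number of circulant graphs of degree $s$ on $\ZZ_{p^i}$ is congruent to $\prod_h\varphi(s_h)$ modulo $p$. Moreover, $\varphi(x+p)\equiv\varphi(x)\pmod p$ for $-p\le x<0$.
\end{lemma}
\begin{proof}
A circulant is given by a subset of the $(p^i-1)/2$ pairs $\{g,-g\}$ with $g\neq0$. The generating function for the degree is therefore
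\[
(1+X^2)^{(p^i-1)/2}\equiv\prod_{h<i}\bigl(1+X^{2p^h}\bigr)^{(p-1)/2}\pmod p .
\]
The polynomial $(1+X^2)^{(p-1)/2}$ has degree $p-1$. Its coefficients are congruent to $\varphi(0),\dots,\varphi(p-1)$, because $(p-1)/2\equiv-1/2$. This proves the first claim. The polynomial is palindromic, so $\varphi(x+p)\equiv\varphi(-1-x)$, which is the second claim.
\end{proof}

\begin{example}
On $\ZZ_5$ there are $1,2,1$ circulants of degrees $0,2,4$. The corresponding values of $\varphi$ are $1,-\frac12,\frac38$, and these are congruent to $1,2,1$ modulo $5$.
\end{example}

\section{Hardness of Counting \texorpdfstring{$r$-mod-$k$}{r-mod-k}-Regular Graphs}\label{sec:hardness}

\subsection{Reduction Overview}

We define four intermediate problems and prove
\begin{equation}\label{eq:chain}
\Til\ \preceq\ Z\ \preceq\ P\ \preceq\ \Mat\ \preceq\ W\ \preceq\ \Reg .
\end{equation}
Each intermediate problem has a modulus $q\ge2$ among its inputs. The problem $Z$ is a sum over placements of particles on the $q$-th roots of unity. The problems $P$ and $\Mat$ count $0/1$ matrices whose row and column sums are $1$ modulo $q$. In $P$ the rows and columns have types, whereas $\Mat$ only prescribes the total number of ones. The problem $W$ counts graphs with a given number of edges and with a weight on each degree. The last reduction removes both the weights and the edge count, and it takes the most work.

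\subsection{From Tilings to Particles}\label{sec:particles}

Fix a finite set $\Theta$ of types. A \emph{typed set} is a nonempty set $U$ with a map $\tau:U\to\Theta$. As an input, it is given by the number of elements of each type.

\begin{definition}[Particle sum]
Given a typed set $U$, a modulus $q$, a prime $p\equiv1\pmod q$, and a matrix $\mathbf z\in\FF_p^{\Theta\times\Theta}$ whose diagonal entries are $1$, let
\[
Z_q(U;\mathbf z)=\sum_{\mathbf x\in\mu_q^U}\ \prod_{u\ne v}\Bigl(1-z_{\tau(u)\tau(v)}\,\frac{x_u}{x_v}\Bigr)\in\FF_p .
\]
The product runs over ordered pairs.
\end{definition}

\begin{example}\label{ex:packed}
Suppose that $|U|=q$ and that all entries of $\mathbf z$ are $1$. A term vanishes unless $\mathbf x$ is a bijection onto $\mu_q$. By~\eqref{eq:roots}, each bijection contributes $q^q$.
\end{example}

So $q$ particles fill the cycle $\mu_q$, and their types spell a cyclic word. We use three such words to test the tiling constraints.

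\begin{lemma}\label{lem:step1}
$\Til\preceq Z$ for a suitable fixed $\Theta$. In every query, $q$ is a square.
\end{lemma}
\begin{proof}
Let $w=a+b+3$ and $q=w^2$. Let $\Sigma$ consist of the tiles and five new letters $\bot,f_1,\dots,f_4$. Extend $R_H$ to $R'_H$ by adding $(\bot,\theta)$ and $(\theta,\bot)$ for all tiles $\theta$, together with
\[
(\bot,f_1),\ (f_1,f_2),\ (f_2,f_3),\ (f_3,f_3),\ (f_3,f_4),\ (f_4,f_4),\ (f_4,\bot).
\]
Extend $R_V$ to $R'_V$ by adding $(\bot,\bot)$, the four pairs $(f_j,\theta_j)$, and $(\theta,f_j)$ for all tiles $\theta$ and all $j$. Call $\sigma:\ZZ_q\to\Sigma$ \emph{valid} if
\[
(\sigma(\ell),\sigma(\ell+1))\in R'_H\quad\text{and}\quad(\sigma(\ell),\sigma(\ell+w))\in R'_V\qquad\text{for all }\ell,
\]
and the letters $\bot,f_1,f_2,f_3,f_4$ occur $w,1,1,a,b$ times, respectively.

In a valid word, the $w$ positions of $\bot$ are closed under adding $w$, so they form one residue class modulo $w$. They cut the word into $w$ rows of length $a+b+2$. Each row either consists of tiles or has the form $f_1f_2f_3\cdots f_3f_4\cdots f_4$. By the multiplicities, exactly one row is of the second kind, and it equals $f_1f_2f_3^af_4^b$. The remaining rows form a tiling counted by $\Til(a,b)$. Conversely, such a tiling and a position for $f_1$ determine a valid word. Hence there are $q\cdot\Til(a,b)$ valid words.

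Now put $\Theta=[3]\times\Sigma$. Take a prime $p\equiv1\pmod q$ with $p>4q^2$, and a generator $\omega$ of $\mu_q$. Let $U$ be the disjoint union of three sets $U_1,U_2,U_3$ of size $q$. An element of $U_i$ that carries the letter $\alpha$ has type $(i,\alpha)$. Set $z_{(i,\alpha)(i,\beta)}=1$. For a parameter $\varepsilon$ and each tuple
\[
(i,j,c,R)\in\bigl\{(1,2,0,=),\ (1,3,0,=),\ (2,1,1,R'_H),\ (3,1,w,R'_V)\bigr\},
\]
set
\[
z_{(i,\alpha)(j,\beta)}=\omega^c\bigl(1-\varepsilon\cdot\ind{(\alpha,\beta)\in R}\bigr).
\]
All other entries are $0$. Let $F(\varepsilon)$ be the sum of $Z_q(U;\mathbf z)$ over all assignments of letters to $U$ that give the five new letters their prescribed multiplicities on $U_1$. Each value of $F$ takes polynomially many queries. Since $\deg F\le4q^2<p$, we can interpolate $F$.

By Example~\ref{ex:packed}, only placements that map each $U_i$ bijectively onto $\mu_q$ contribute, and the pairs inside the three sets give the factor $q^{3q}$. Let $\sigma_i(\ell)$ be the letter of the element of $U_i$ placed at $\omega^\ell$. Fix a tuple $(i,j,c,R)$ and the element of $U_i$ at $\omega^\ell$. Its factor with the element of $U_j$ at $\omega^{\ell+c}$ equals
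\[
\varepsilon\cdot\ind{(\sigma_i(\ell),\sigma_j(\ell+c))\in R}.
\]
Its factors with the other elements of $U_j$ have product $q$ at $\varepsilon=0$. So the coefficient of $\varepsilon^{4q}$ in this term is $q^{7q}$ if $\sigma_1=\sigma_2=\sigma_3$ is valid, and $0$ otherwise.

Each triple of words arises from $(q!)^3$ placements. The coefficient of $\varepsilon^{4q}$ in $F$ is therefore $(q!)^3q^{7q+1}\,\Til(a,b)$. This gives $\Til(a,b)$ modulo $p$, and Chinese remaindering gives its value.
\end{proof}

\subsection{From Particles to Typed Matrices}

\begin{definition}[Typed matrix polynomial]
For typed sets $U,V$ and a matrix $\mathbf z$ of indeterminates indexed by $\Theta\times\Theta$, let
\[
P_q(U,V;\mathbf z)=\sum_{M}\ \prod_{(u,v):\,M_{uv}=1}z_{\tau(u)\tau(v)}\in\ZZ[\mathbf z].
\]
The sum runs over the matrices $M\in\{0,1\}^{U\times V}$ whose row and column sums are all $1$ modulo $q$. The problem $P$ asks for the coefficients of this polynomial.
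\end{definition}

\begin{lemma}\label{lem:step2}
The problem $Z$ with types $\Theta$ reduces to the problem $P$ with types $\Theta\times\{0,1\}$.
\end{lemma}
\begin{proof}
Let $Q_q(U;\mathbf z)$ be defined like $P_q(U,U;\mathbf z)$, but with the sum over the matrices that have zero diagonal and all row and column sums divisible by $q$. We first compute $Q_q$.

For $A,B\subseteq U$, let $P_{A,B}$ be obtained from $P_q(U,U;\mathbf z)$ by giving a one in position $(u,v)$ the weight
\[
z_{\tau(u)\tau(v)}+\varepsilon\cdot\ind{u\in A,\ v\in B,\ \tau(u)=\tau(v)}.
\]
This is a substitution into an instance of $P$ with the doubled set of types. It depends only on how many elements of each type lie in $A$ and in $B$. Hence we can compute $\sum_{A,B}(-1)^{|A|+|B|}P_{A,B}$.

Expand the products by choosing the set $J$ of ones that contribute $\varepsilon$. The alternating sum keeps a term, with sign $+1$, exactly when $J$ meets every row and every column. In the coefficient of $\varepsilon^{|U|}$, the set $J$ is therefore a type-preserving perfect matching. Fix such a matching, permute the columns within types so that it becomes the diagonal, and delete it. What remains is an arbitrary matrix counted by $Q_q$. So the coefficient is $\prod_{i\in\Theta}|\tau^{-1}(i)|!$ times $Q_q(U;\mathbf z)$, and we obtain $Q_q$ over $\ZZ$.

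Now let $(U,q,p,\mathbf z)$ be an instance of $Z$. For any typed set $U'$, expanding the product below and using~\eqref{eq:roots} gives, in $\FF_p$,
\[
S(U'):=\sum_{\mathbf x,\mathbf y\in\mu_q^{U'}}\ \prod_{u\ne v}\Bigl(1-z_{\tau(u)\tau(v)}\frac{x_u}{y_v}\Bigr)=q^{2|U'|}\,Q_q(U';-\mathbf z).
\]
It remains to force $\mathbf x=\mathbf y$. For $A\subseteq U$, let $U_A$ arise from $U$ by replacing each element of $A$ with $p$ copies of the same type. Rotating the copies of each element is an action of a $p$-group on the terms of $S(U_A)$. By Lemma~\ref{lem:fixed}, we may assume that all copies of $u$ carry the same pair $(x_u,y_u)$.

The factor for two distinct elements of $U$ now appears to the power $1$, $p$ or $p^2$, which does not change it in $\FF_p$. The copies of $u\in A$ contribute the additional factor $(1-x_u/y_u)^{p(p-1)}=\ind{x_u\ne y_u}$, since the diagonal entries of $\mathbf z$ are $1$. By inclusion--exclusion,
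\[
Z_q(U;\mathbf z)=\sum_{A\subseteq U}(-1)^{|A|}S(U_A).
\]
The summand depends only on the type counts of $A$, and $|U_A|\le p|U|$. So the sum takes polynomial time.
\end{proof}

\subsection{Removing the Types}

\begin{definition}
Let $\Mat(m,m',e,q)$ be the number of $m\times m'$ matrices over $\{0,1\}$ with exactly $e$ ones, in which all row and column sums are $1$ modulo $q$ and no column sum equals $1$.
\end{definition}

The exclusion of column sum $1$ is needed in the later steps and causes no trouble here.

\begin{lemma}\label{lem:step3}
$P\preceq\Mat$ for every fixed set of types.
\end{lemma}
\begin{proof}
Let the types be $1,\dots,c$. We compute the coefficient of each monomial $\prod_{i,j}z_{ij}^{e_{ij}}$ with $0\le e_{ij}\le|U||V|$. Take a prime $p\equiv1\pmod q$ with $p>|U||V|$. Replace each row of type $i$ by $p^i$ copies, and each column of type $j$ by $p^{cj}$ copies. Query $\Mat$ with the resulting dimensions and with $e=\sum_{i,j}e_{ij}\,p^{i+cj}$.

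Rotate the copies of each row and of each column independently. The fixed matrices are the blow-ups of the matrices $M\in\{0,1\}^{U\times V}$. Blowing up preserves row and column sums modulo $q$. It also makes every column sum a multiple of $p$, and hence different from $1$. The exponents $i+cj$ are distinct. So the blow-up has $e$ ones if and only if, for all $i$ and $j$, the matrix $M$ has $e_{ij}$ ones in rows of type $i$ and columns of type $j$.

By Lemma~\ref{lem:fixed}, the answer to the query is congruent modulo $p$ to the desired coefficient. Chinese remaindering finishes the proof.
\end{proof}

\subsection{From Matrices to Weighted Graphs}

We will represent rows by single vertices and columns by blocks of size $p$. A prescribed edge count excludes edges between two rows or between two columns, but it does not exclude edges inside a block. To detect those, we put a weight on the degrees.

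\begin{definition}[Weighted graph sum]
Let $\mathcal G(N,T,q)$ be the set of graphs on $[N]$ whose degrees have the form $1+qt_u$, for integers $t_u\ge1$ with $\sum_ut_u=T$. For an indeterminate $\gamma$, let
\[
W(N,T,q)=\sum_{G\in\mathcal G(N,T,q)}\ \prod_{u\in[N]}\frac1{(\gamma)_{2t_u}} .
\]
The problem $W$ asks for the integer polynomial $((\gamma)_{2N})^N\cdot W(N,T,q)$.
\end{definition}

\begin{lemma}\label{lem:step4}
$\Mat\preceq W$.
\end{lemma}
\begin{proof}
We may assume that $1\le m,m'\le e$ and $e\equiv m\equiv m'\pmod q$, as there is nothing to count otherwise. Put $L=(2e-m-m')/q$, and take a prime $p\equiv1\pmod q$ with $p>\max(m^2,e,2m'L)$. Let $N=m+pm'$ and $T=(2pe-N)/q$. The condition $\sum_u t_u=T$ then says that the graph has $pe$ edges. The denominators in $W$ are monic, so we can reduce $W(N,T,q)$ to an element of $\FF_p(\gamma)$.

Partition $[N]$ into $m$ single vertices and $m'$ blocks of size $p$. By Lemma~\ref{lem:fixed}, only invariant graphs matter. In such a graph there are fewer than $p$ edges among the single vertices, and the number of all other edges is a multiple of $p$. So there are no edges among the single vertices. No two blocks of size $p$ are joined either, because $p^2>pe$. The quotient graph is thus an $m\times m'$ matrix. If the circulant on block $v$ has degree $2j_v$, and $j=\sum_vj_v$, then this matrix has $e-j$ ones.

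The degree of a single vertex $u$ is $p$ times its row sum. Hence the row sum is $1+qb_u$ for some $b_u\ge0$, and $t_u=(p-1)/q+pb_u\ge1$. The vertices of block $v$ share a value $t_v\ge1$, and the column sum of $v$ is $1+qt_v-2j_v$. Adding up rows and columns, we get
\[
\lambda:=\sum_vt_v=\frac{e+j-m'}{q},\qquad\sum_ub_u=\frac{e-j-m}{q}=L-\lambda .
\]
The invariant graphs with $\lambda=\lambda_0:=(e-m')/q$ are those with $j=0$. They correspond bijectively to the matrices counted by $\Mat(m,m',e,q)$.

Write $X=\gamma^p$ and $Y=\gamma^p-\gamma$. Over $\FF_p$, any $p$ consecutive factors of a rising factorial in $\gamma$ multiply to $Y$, and $(\gamma+i)^p=X+i$. Therefore
\[
(\gamma)_{2t_u}=(\gamma)_{2(p-1)/q}\cdot Y^{2b_u},\qquad\bigl((\gamma)_{2t_v}\bigr)^p=(X)_{2t_v}.
\]
Multiplying $W(N,T,q)$ by $((\gamma)_{2(p-1)/q})^m\,Y^{2L}\,((X)_{2L})^{m'}$ gives
\[
F(X,Y)=\sum_{G\text{ invariant}}Y^{2\lambda}\prod_v\frac{(X)_{2L}}{(X)_{2t_v}} .
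\]
Since $t_v\le\lambda\le L$, each product is a monic polynomial in $X$ of degree $2m'L-2\lambda$.

Regard $F$ as a polynomial in two independent variables. Its total degree is at most $2m'L<p$. We know $F(\gamma^p,\gamma^p-\gamma)$, and this determines $F$. Indeed, the monomials $X^i\gamma^{i'}$ of $F(X,X-\gamma)$ have $i'<p$, so they remain distinct when $X=\gamma^p$. The coefficient of $X^{2m'L-2\lambda_0}Y^{2\lambda_0}$ in $F$ is $\Mat(m,m',e,q)$ modulo $p$. We conclude by Chinese remaindering.
\end{proof}

\subsection{Removing the Weights and the Edge Count}\label{sec:last}

It remains to compute $W(N,T,q)$ from values of $\Reg$. Write $\mathcal G=\mathcal G(N,T,q)$. We assume $2\le N\le T\le N^2$, since otherwise $\mathcal G$ is empty.

\subsubsection{The Queries}

The queries depend on a prime $p$ and on seven integer parameters $a_0,\dots,a_4,a_6,a_7$. For each level $h\in\{0,\dots,9\}$, Table~\ref{tab:digits} defines a number $n_h$ and an affine function $d_h(t)$.

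\begin{table}[ht]
\centering
\caption{The digits of the queries.}\label{tab:digits}
\begin{tabular}{@{}cccl@{}}
\toprule
Level $h$ & $n_h$ & $d_h(t)$ & Purpose\\
\midrule
$0,1,2,3$ & $0$ & $2(a_h+t)$ & remove $t=0$; cancel unwanted factors\\
$4$ & $2(Na_4-T)$ & $2(a_4-t)$ & force $\sum_u t_u\le T$; cancel an unwanted factor\\
$5$ & $0$ & $2t$ & stop carries\\
$6$ & $2(Na_6+T)$ & $2(a_6+t)$ & cancel an unwanted factor\\
$7$ & $2(Na_7+T)$ & $2(a_7+t)$ & force $\sum_u t_u\ge T$; supply the variable $\gamma$\\
$8$ & $0$ & $2t$ & stop carries\\
$9$ & $N$ & $1+qt$ & carry the graph to be counted\\
\bottomrule
\end{tabular}
\end{table}

The parameters $a_0,\dots,a_3$ range over $\{0,\dots,N^2\}$. Each of $a_7,a_6,a_4$ ranges over $2N^2+1$ consecutive integers. The range of $a_7$ starts at $1$. The range of $a_6$ starts at the largest value of $n_7^{\,7}$, and that of $a_4$ starts at the largest value of $(n_6+n_7)^7$. All parameters are polynomially bounded, and every choice satisfies
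\begin{equation}\label{eq:separated}
a_7\ge1,\qquad a_6\ge n_7^{\,7},\qquad a_4\ge(n_6+n_7)^7 .
\end{equation}
In particular, $n_4>0$ and $d_4(t)>0$ for $0\le t\le N$.

Let $p$ exceed ten times every $n_h$ and every $d_h(t)$ with $0\le t\le N$, over all choices of parameters. This makes the factorials and rising factorials that we divide by below invertible modulo $p$. We query $\Reg(n,r,k)$ with
\begin{equation}\label{eq:query}
n=\sum_hn_hp^h,\qquad r=\sum_hd_h(0)\,p^h,\qquad k=\sum_h\bigl(d_h(1)-d_h(0)\bigr)p^h .
\end{equation}
Here $0\le r<2p^9\le k$ and $n<(N+1)p^9$. So every admissible degree equals $r+tk$ for some $0\le t\le N$, and its base-$p$ digits are $d_0(t),\dots,d_9(t)$.

Partition $[n]$ so that there are $n_h$ blocks of level $h$. We call the $N$ blocks of level $9$ the \emph{main blocks}, and the blocks of levels $4$, $6$ and $7$ the \emph{probes}. Consider a block of level $i$ in an invariant graph. Let $E_h$ be the number of its neighbors of level $h$ in the quotient graph. Let $s$ be the degree of its circulant, with digits $s_h$, so that $s_h=0$ for $h\ge i$. The vertices of the block have degree $s+\sum_hE_hp^h$. This equals $r+tk$ exactly when
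\begin{equation}\label{eq:carry}
s_h+E_h+\kappa_h=d_h(t)+p\,\kappa_{h+1}\qquad(0\le h\le9)
\end{equation}
for carries $\kappa_h\in\{0,1\}$ with $\kappa_0=\kappa_{10}=0$.

By Lemmas~\ref{lem:fixed} and~\ref{lem:circulant}, we obtain $\Reg(n,r,k)$ modulo $p$ by summing over all quotient graphs and over a solution $(t,s)$ of~\eqref{eq:carry} for each block. Each block contributes the factor $\prod_h\varphi(s_h)$. For $h\le3$ we have $E_h=0$, so $s_h=d_h(t)$ and $\kappa_{h+1}=0$. These four digits contribute
\[
\Lambda(t)=\prod_{h=0}^3\varphi\bigl(2(a_h+t)\bigr),
\]
and the remaining equations do not involve $a_0,\dots,a_3$.

\subsubsection{The Probes}

A probe has $s_7=s_8=s_9=0$. Since $E_7+\kappa_7<p$, we get $\kappa_8=0$. Equation~\eqref{eq:carry} for $h=8$ now reads $0=2t+p\kappa_9$. Hence $t=0$, $\kappa_9=0$ and $E_9=1$. In words, \emph{every probe is adjacent to exactly one main block}.

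The equations for $4\le h\le7$ involve only the edges among probes. For a probe $u$ of level $i$, define $\kappa_4=0$ and then successively
\begin{equation}\label{eq:rec}
x_h=d_h(0)-E_h-\kappa_h,\qquad\kappa_{h+1}=\ind{x_h<0}\qquad(4\le h\le7).
\end{equation}
The only possible digits are $s_h=x_h+p\kappa_{h+1}$, and they must vanish for $h\ge i$. By Lemma~\ref{lem:circulant}, they contribute
\[
\rho(u)=\prod_{4\le h<i}\varphi(x_h)\prod_{i\le h\le7}\ind{x_h=0}.
\]
Let $C$ be the sum of $\prod_u\rho(u)$ over all graphs on the probes. It is an element of $\ZZ[1/2]$ of polynomial bit length, and it depends neither on $p$ nor on $a_0,\dots,a_3$. Its terms can have either sign, so the following fact needs a proof. We give one in Appendix~\ref{app:nonzero}.

\begin{lemma}\label{lem:nonzero}
Under~\eqref{eq:separated}, we have $C\ne0$.
\end{lemma}

One further query gives $C$ modulo $p$. Put $n'=n-Np^9$ and $r'=2a_4p^4+2a_6p^6+2a_7p^7$, and count the $r'$-regular graphs on the vertices of the probes alone. The digit equations are those above with $t=0$ and $a_0=\dots=a_3=0$, except that level $9$ is absent. Hence
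\begin{equation}\label{eq:C}
C\equiv\Reg(n',r',2n'+1)\pmod p .
\end{equation}

\subsubsection{The Main Blocks}

The factors of the main blocks do not depend on the edges among probes. We group the terms by the vector $\mathbf t=(t_u)$ of the main blocks and obtain
\begin{equation}\label{eq:factor}
\Reg(n,r,k)\equiv C\cdot\Lambda(0)^{n_4+n_6+n_7}\sum_{\mathbf t\in\{0,\dots,N\}^N}\Omega(\mathbf t)\prod_u\Lambda(t_u)\pmod p .
\end{equation}
Here $\Omega(\mathbf t)\in\FF_p$ collects the contributions of the digits $s_4,\dots,s_8$ of the main blocks. It is summed over the graphs on the main blocks and over the choices of one main neighbor for each probe. It does not depend on $a_0,\dots,a_3$. We need its value only when all $t_u$ are positive.

\begin{lemma}\label{lem:omega}
Suppose that $t_u\ge1$ for all $u$. Let $g(\mathbf t)$ be the number of graphs on $[N]$ with degrees $1+qt_u$. Then
\[
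\Omega(\mathbf t)=\ind{\textstyle\sum_ut_u=T}\cdot g(\mathbf t)\cdot\prod_u\varphi(2t_u)^2\cdot\prod_{h\in\{4,6,7\}}\frac{n_h!}{\prod_ud_h(t_u)!}.
\]
\end{lemma}
\begin{proof}
Consider a nonzero term, so that all digits $s_h$ are even. For a main block and $h\in\{5,8\}$, equation~\eqref{eq:carry} reads $s_h+\kappa_h=2t+p\kappa_{h+1}$. The left side is at most $p$, and $t\ge1$, so $\kappa_{h+1}=0$. Parity then gives $\kappa_h=0$ and $s_h=2t$. Thus $\kappa_7$ is the only carry that might be nonzero, and $E_9=1+qt$.

Every probe has one main neighbor, so the values $E_h$ of the main blocks add up to $n_h$ for $h\in\{4,6,7\}$. Summing~\eqref{eq:carry} over the main blocks for $h=4$ and for $h=7$ gives
\[
\sum_us_4(u)=2\Bigl(T-\sum_ut_u\Bigr),\qquad\sum_u\bigl(s_7(u)+\kappa_7(u)\bigr)=2\Bigl(\sum_ut_u-T\Bigr).
\]
Both left sides are nonnegative. Hence $\sum_ut_u=T$, and $s_4=s_7=\kappa_7=0$ for every main block. Summing the equations for $h=6$ now gives $s_6=0$ as well.

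So a main block $u$ has exactly $d_h(t_u)$ neighbors of level $h$, for each $h\in\{4,6,7,9\}$. Conversely, these neighbor counts satisfy~\eqref{eq:carry} with $s_4=s_6=s_7=0$ and $s_5=s_8=2t_u$. The digits contribute $\varphi(2t_u)^2$, and the three multinomial coefficients count the choices of the probes.
\end{proof}

\subsubsection{Interpolation}

\begin{lemma}\label{lem:step5}
$W\preceq\Reg$.
\end{lemma}
\begin{proof}
There are polynomially many choices of parameters. By Lemma~\ref{lem:nonzero}, only polynomially many primes make one of the corresponding numbers $C$ vanish. We recognize these primes by~\eqref{eq:C} and skip them. Fix any other sufficiently large prime, and work in $\FF_p$.

First fix $a_4,a_6,a_7$. By~\eqref{eq:phi}, we have $\varphi(2(a+t))/\varphi(2a)=(-1)^t(a+\frac12)_t/(a+1)_t$. Dividing~\eqref{eq:factor} by the nonzero quantity $C\cdot\Lambda(0)^{N+n_4+n_6+n_7}$ therefore gives the values of
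\[
F(a_0,\dots,a_3)=\sum_{\mathbf t}\Omega(\mathbf t)\prod_u\prod_{h=0}^3\frac{(a_h+\frac12)_{t_u}}{(a_h+1)_{t_u}} .
\]
After multiplication by $\prod_{h\le 3}((a_h+1)_N)^N$, this is a polynomial of degree at most $N^2$ in each variable. So we can recover $F$ as a rational function.

Multiply $F$ by $(a_0+1)^N$ and set $a_0=-1$. This removes every term in which some $t_u$ is $0$. In the remaining terms, each $u$ contributes the factors $a_1+\frac12$ and $a_2+\frac12$. Divide by $(a_1+\frac12)^N(a_2+\frac12)^N$, and set $a_1=a_2=-\frac12$ and $a_3=\frac12$. Together with the factor $\varphi(2t)^2$ from Lemma~\ref{lem:omega}, a main block with value $t\ge1$ now contributes
\[
\frac{(-\frac12)_t}{(t-1)!}\cdot\left(\frac{(t-1)!}{(\frac12)_t}\right)^{2}\cdot\frac{t!}{(\frac32)_t}\cdot\left(\frac{(\frac12)_t}{t!}\right)^{2}
=\frac{-1}{t(2t-1)(2t+1)}=-2\,\frac{(2t-2)!}{(2t+1)!}.
\]
The other factors of Lemma~\ref{lem:omega} that belong to this block satisfy
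\[
\frac{(2a_4)!}{d_4(t)!}=(-2a_4)_{2t},\qquad
\frac{(2a_6+2)!}{d_6(t)!}=\frac1{(2a_6+3)_{2t-2}},\qquad
\frac{(2a_7)!}{d_7(t)!}=\frac1{(2a_7+1)_{2t}} .
\]
Up to a known nonzero factor, we have thus computed
\[
K(a_4,a_6,a_7)=\sum_{G\in\mathcal G}\ \prod_u\frac{(-2a_4)_{2t_u}}{(2t_u+1)!}\cdot\frac{(2t_u-2)!}{(2a_6+3)_{2t_u-2}}\cdot\frac1{(2a_7+1)_{2t_u}} .
\]

Now let $a_4,a_6,a_7$ vary. After multiplication by $((2a_6+3)_{2N}\,(2a_7+1)_{2N})^N$, the function $K$ is a polynomial of degree at most $2N^2$ in each variable, so we can recover it too. Since $(2)_{2t}=(2t+1)!$ and $(1)_{2t-2}=(2t-2)!$, we have
\[
K\Bigl(-1,\,-1,\,\frac{\gamma-1}{2}\Bigr)=W(N,T,q)\qquad\text{in }\FF_p(\gamma).
\]
The coefficients of $((\gamma)_{2N})^N\,W(N,T,q)$ have polynomial bit length, and Chinese remaindering recovers them.
\end{proof}

\subsection{Complexity Analysis}

\begin{theorem}\label{thm:main}
Computing $\Reg(n,r,k)$ from $n$, $r$ and $k$ in unary is \PP-complete under polynomial-time Turing reductions.
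\end{theorem}
\begin{proof}
A machine can guess a graph on $[n]$ and check its degrees, so $\Reg$ is in \PP. Lemmas~\ref{lem:step1}, \ref{lem:step2}, \ref{lem:step3}, \ref{lem:step4} and~\ref{lem:step5} give the chain~\eqref{eq:chain}. The sets of types depend only on the fixed tiling system, so each of the five reductions runs in polynomial time, and so does their composition. Hardness now follows from Lemma~\ref{lem:tiling}.
\end{proof}

\section{Extension to Small Moduli and Consequences}\label{sec:extension}

In the queries~\eqref{eq:query}, the modulus is nearly as large as the domain. A final congruence lets us enlarge the domain while keeping the modulus.

\begin{theorem}\label{thm:small}
For every fixed $\delta>0$, Theorem~\ref{thm:main} remains true when the inputs are restricted to $k\le n^\delta$.
\end{theorem}
\begin{proof}
No query in our reduction has a modulus divisible by $4$. This is clear for~\eqref{eq:C}. In~\eqref{eq:query} we have
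\[
k=2\,(1+p+p^2+p^3-p^4+p^5+p^6+p^7+p^8)+qp^9 ,
\]
and the sum in parentheses is odd. The number $q$ is the square chosen in Lemma~\ref{lem:step1}, since the later reductions leave it unchanged. So $q$ is odd or divisible by $4$, and in either case $4\nmid k$.

Consider any query $(n,r,k)$ with $4\nmid k$, and a new prime $p\equiv1\pmod k$. By~\eqref{eq:roots}, we have in $\FF_p$
\[
k^n\,\Reg(n,r,k)=\sum_{\mathbf x\in\mu_k^n}\ \prod_ux_u^{-r}\prod_{u<v}(1+x_ux_v).
\]
Apply the same formula after replacing one vertex by $p^2$ copies. By Lemma~\ref{lem:fixed}, we may assume that the copies share one value $x$. The old factors that involve this vertex are raised to the power $p^2$, which does not change them. The one new factor is $(1+x^2)^{p^2(p^2-1)/2}$. It equals $1$, because its exponent is a multiple of $p-1$ and $\mu_k$ has no element of order $4$. Also $k^{p^2-1}=1$ in $\FF_p$. Therefore
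\[
\Reg(n+p^2-1,r,k)\equiv\Reg(n,r,k)\pmod p .
\]
For $p\ge k^{1/\delta}$, the query on the left obeys the restriction. Chinese remaindering over such primes answers the original query.
\end{proof}

\begin{corollary}\label{cor:equiv}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] The models of $\Gamma_{r,k}$ can be counted in time polynomial in $n$ and $k$.
\item[(b)] For every fixed first-order sentence with counting and modulo counting quantifiers, with any number of variables and with the quantifier parameters given as unary inputs, the models can be counted in time polynomial in $n$ and the parameters.
\item[(c)] $\PP\subseteq\FP$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} shows that (a) implies (c). Each problem in (b) lies in \PP, since a machine can guess an interpretation and check it. So (c) implies (b). Finally, (a) is a special case of (b).
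\end{proof}

The exponent of \textsc{IncrementalWFOMC3} on $\Gamma_{r,k}$ is linear in $k$. The next corollary limits how far it can be lowered.

\begin{corollary}\label{cor:degree}
Suppose that one algorithm computes $\Reg(n,r,k)$ in time $O((n+k)^{d(k)})$, where $d\ge1$ is nondecreasing and the implied constant is absolute. If $d(k)=k^{o(1)}$, then every function in \PP{} is computable in time $2^{\ell^{o(1)}}$ on input $1^\ell$. If $d(k)$ is polylogarithmic in $k$, then $\mathsf{EXP}=\mathsf{NEXP}$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, each function in \PP{} is computable in time $\ell^{O(d(\ell^c))}$ for some constant $c$. This gives the first claim, and in the second case it gives quasi-polynomial time. A language in $\mathsf{NE}$ becomes a unary language in $\mathsf{NP}$ when its words of length $m$ are encoded as numbers $\ell<2^{m+1}$. Time quasi-polynomial in $\ell$ is $2^{m^{O(1)}}$. Hence $\mathsf{NE}\subseteq\mathsf{EXP}$, and padding gives $\mathsf{NEXP}=\mathsf{EXP}$.
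\end{proof}

\begin{remark}\label{rem:fpt}
These results bound the joint dependence on $n$ and $k$. They do not exclude a running time $f(k)\cdot n^{O(1)}$ in which $f$ grows exponentially or faster.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The $r$-mod-$k$-regular graphs can be counted in polynomial time for each fixed modulus. We have shown that the problem is \PP-complete when the residue and the modulus join the input. Unless $\PP\subseteq\FP$, a superpolynomial dependence on the modulus is therefore unavoidable for exact lifted algorithms, even on an unweighted sentence with one predicate.

Three questions remain open. Our reduction varies the residue, and we do not know whether the case $r=0$ is already hard. It also needs many admissible degrees, so it does not settle the complexity of counting $d$-regular graphs with $d$ in the input. Finally, as Remark~\ref{rem:fpt} notes, our results leave open whether the problem is fixed-parameter tractable in $k$.

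\begin{thebibliography}{99}
\small

\bibitem{Beame15} P.~Beame, G.~Van den Broeck, E.~Gribkoff, and D.~Suciu. Symmetric weighted first-order model counting. In \emph{PODS}, 2015.

\bibitem{BG93} A.~Bertoni and M.~Goldwurm. On ranking 1-way finitely ambiguous NL languages and $\#P_1$-complete census functions. \emph{RAIRO Theoretical Informatics and Applications}, 27, 1993.

\bibitem{BS84} C.~Blatter and E.~Specker. Recurrence relations for the number of labeled structures on a finite set. In \emph{Logic and Machines: Decision Problems and Complexity}, LNCS 171, 1984.

\bibitem{Book74} R.~V. Book. Tally languages and complexity classes. \emph{Information and Control}, 26, 1974.

\bibitem{Margins26} \emph{A complexity dichotomy for counting matrices with prescribed margins}. arXiv:2612.34544, 2026.

\bibitem{FJ15} J.~Faben and M.~Jerrum. The complexity of parity graph homomorphism: an initial investigation. \emph{Theory of Computing}, 11, 2015.

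\bibitem{FHK21} A.~Ferber, L.~Hardiman, and M.~Krivelevich. On subgraphs with degrees of prescribed residues in the random graph. arXiv:2107.06977, 2021.

\bibitem{Gessel90} I.~M. Gessel. Symmetric functions and P-recursiveness. \emph{Journal of Combinatorial Theory, Series A}, 53, 1990.

\bibitem{Hoeffding63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem{KP12} R.~N. Karasev and F.~V. Petrov. Partitions of nonzero elements of a finite field into pairs. \emph{Israel Journal of Mathematics}, 192, 2012.

\bibitem{Kuang25} Q.~Kuang, V.~K\r{u}la, O.~Ku\v{z}elka, Y.~Wang, and Y.~Wang. Weighted first order model counting for two-variable logic with axioms on two relations. arXiv:2508.11515, 2025.

\bibitem{Kuz21} O.~Ku\v{z}elka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. \emph{Journal of Artificial Intelligence Research}, 70, 2021.

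\bibitem{Linnik44} Yu.~V. Linnik. On the least prime in an arithmetic progression I, II. \emph{Matematicheskii Sbornik}, 15(57), 1944.

\bibitem{Pak18} I.~Pak. Complexity problems in enumerative combinatorics. arXiv:1803.06636, 2018.

\bibitem{RS80} G.-C. Rota and B.~Sagan. Congruences derived from group action. \emph{European Journal of Combinatorics}, 1, 1980.

\bibitem{Sun26} S.~Sun, A.~Klipfel, O.~Ku\v{z}elka, Y.~Wang, and Y.~Chang. A fast model counting algorithm for two-variable logic with counting and modulo counting quantifiers. arXiv:2605.03391, 2026.

\bibitem{TK24} J.~T\'oth and O.~Ku\v{z}elka. Complexity of weighted first-order model counting in the two-variable fragment with counting quantifiers: a bound to beat. In \emph{KR}, 2024.

\bibitem{Val79a} L.~G. Valiant. The complexity of enumeration and reliability problems. \emph{SIAM Journal on Computing}, 8, 1979.

\bibitem{Val79b} L.~G. Valiant. The complexity of computing the permanent. \emph{Theoretical Computer Science}, 8, 1979.

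\bibitem{VdB11} G.~Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. In \emph{NIPS}, 2011.

\bibitem{VMD14} G.~Van den Broeck, W.~Meert, and A.~Darwiche. Skolemization for weighted first-order model counting. In \emph{KR}, 2014.

\bibitem{Wilf82} H.~S. Wilf. What is an answer? \emph{American Mathematical Monthly}, 89, 1982.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:nonzero}}\label{app:nonzero}

We add the levels of probes one at a time, from the highest to the lowest. Each new level is so large that it almost never produces a carry, and the terms without such a carry all have the same sign.

For $h\in\{7,6,4\}$, define $C_h$ like $C$, but use only the probes and digits of levels at least $h$, and start the recursion~\eqref{eq:rec} with $\kappa_h=0$. Then $C_4=C$. The number $C_7$ counts the $2a_7$-regular graphs on $n_7$ vertices. It is positive, because a circulant of any even degree below $n_7$ exists.

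Let $(h,h')$ be $(6,7)$ or $(4,6)$, and assume that $C_{h'}\ne0$. We show that $C_h\ne0$. Let $V$ be the set of probes of level at least $h'$, and put $\nu=|V|$ and $d=2a_h$. Then $\nu\ge n_7\ge2N+2T\ge8$, and $d\ge\nu^7$ by~\eqref{eq:separated}. In $C_{h'}$, each probe has at most one factor $\varphi(x)$, and there $|x|\le\nu$. By~\eqref{eq:phi}, the number $2^{\nu^2}C_{h'}$ is an integer, so
\begin{equation}\label{eq:lower}
|C_{h'}|\ge2^{-\nu^2}.
\end{equation}

\paragraph{A random experiment.}
A probe $u$ of level $h$ has $\rho(u)=1$ if it has $d$ neighbors of level $h$ and $2a_j$ neighbors in each higher probe level $j$. Otherwise $\rho(u)=0$. The edges inside level $h$ do not affect the factors of $V$. They contribute the number of $d$-regular graphs on $n_h$ vertices, which is positive because $d$ is even and $n_h\ge Nd-2T>d$.

Let each probe of level $h$ choose its $2a_j$ neighbors in each higher probe level $j$ uniformly and independently. Let the random variable $\Xi$ be the sum of $\prod_{v\in V}\rho(v)$ over all graphs on $V$. Then $C_h$ is a positive multiple of $\mathbb E[\Xi]$. Since $|\varphi|\le1$, we always have $|\Xi|\le2^{\nu^2}$.

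Let $\mathcal A$ be the event that $E_h(v)\le d$ for all $v\in V$. On $\mathcal A$, no carry leaves digit $h$. If $h=4$, then also $x_5=0$, so digit $5$ contributes $\varphi(0)=1$ and no carry. Hence on $\mathcal A$ we have
\begin{equation}\label{eq:onA}
\Xi=C_{h'}\prod_{v\in V}\varphi\bigl(d-E_h(v)\bigr).
\end{equation}
The product vanishes unless all $E_h(v)$ are even. If they are, its absolute value is at least $(d+1)^{-\nu}$ by~\eqref{eq:phi}, and its sign is $(-1)^{(\nu d-\sum_vE_h(v))/2}$. The sum $\sum_vE_h(v)$ is the same for all outcomes. So all nonzero values of $\Xi$ on $\mathcal A$ have the same sign.

\paragraph{Carries are unlikely.}
For $v\in V$ of level $j$, the variable $E_h(v)$ is binomial with $n_h\le Nd+2T\le\nu d$ trials and success probability $2a_j/n_j$. Since $n_j=2a_jN+2T$, its mean is at most
\[
(Nd+2T)\,\frac{2a_j}{n_j}=d-\frac{2T(d-2a_j)}{n_j}\le d-\frac d\nu .
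\]
Hoeffding's inequality~\cite{Hoeffding63} says that a binomial variable with $m$ trials exceeds its mean by at least $y$ with probability at most $e^{-2y^2/m}$. A union bound over $V$ gives
\[
\Pr[\text{not }\mathcal A]\le\eta:=\nu\,e^{-2d/\nu^3}.
\]

\paragraph{Even values are likely enough.}
The number $n_h$ is even, so we can split the probes of level $h$ into two equal halves. Each half determines a vector in $\FF_2^V$, namely the parities of its numbers of edges to the elements of $V$. The two vectors are independent and identically distributed. By the Cauchy--Schwarz inequality, they agree with probability at least $2^{-\nu}$. When they agree, all $E_h(v)$ are even.

\paragraph{Combining the bounds.}
From~\eqref{eq:lower} and~\eqref{eq:onA} we obtain
\[
\bigl|\mathbb E[\Xi]\bigr|\ \ge\ 2^{-\nu^2}(d+1)^{-\nu}\bigl(2^{-\nu}-\eta\bigr)-2^{\nu^2}\eta .
\]
The right side is positive if $\eta<2^{-2\nu^2-\nu-1}(d+1)^{-\nu}$, that is, if
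\[
\frac{2d}{\nu^3}>\bigl(\ln\nu+(2\nu^2+\nu+1)\ln2\bigr)+\nu\ln(d+1).
\]
Recall that $\nu\ge8$ and $d\ge\nu^7$. The first summand is less than $\nu^4\le d/\nu^3$. For the second, $\ln(d+1)\le d^{3/7}\le d/\nu^4$, so it is at most $d/\nu^3$. The inequality follows, and hence $C_h\ne0$. Applying this step twice gives $C=C_4\ne0$. \qed

\end{document}
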